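\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\usepackage[parfill]{parskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Linear causal disentanglement \\ one column at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

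\begin{document}
\maketitle

\begin{abstract}
In linear causal disentanglement, the data are a linear image of latent variables that follow a linear structural equation model. Leyes Carreno, Meroni and Seigal showed that, for non-Gaussian noise and generic parameters, a perfect intervention on every latent variable identifies the model, even if the latent variables outnumber the observed ones, and that in the worst case no intervention can be omitted. We give a short proof. Each column that an intervention moves reveals one total causal effect, so the contexts do not have to be aligned first. Genericity enters through a single explicit condition: the mixing map is injective on finitely many planes. The only outside theorem we use is Marcinkiewicz's. The proof removes a hypothesis on the intervened noise and replaces a search over signed permutations by polynomially many collinearity tests.
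\end{abstract}

\paragraph{MSC classes.} 15A69, 62H22, 62R01.

\section{Introduction}

The variables that drive a system often influence one another and can be measured only in combination. \emph{Linear causal disentanglement} (LCD)~\cite{SSBU23} models both features. A latent vector $Z\in\RR^q$ and an observed vector $X\in\RR^p$ satisfy
\[
Z=\Lambda Z+\epsilon, \qquad X=FZ .
\]
The noise vector $\epsilon$ has independent, centered entries. The non-zero entries $\lambda_{i,j}$ of $\Lambda$ are the weights of the edges $j\to i$ of a directed acyclic graph (DAG) $\Gcal$ on $[q]=\{1,\ldots,q\}$.

Eliminating $Z$ gives an independent component analysis (ICA) model $X=A\epsilon$, where $A=FB$ and $B=(I-\Lambda)^{-1}$ is the matrix of total causal effects. ICA finds the columns of $A$. The remaining task is to split $A$ into its two factors, and this is what interventions are for. Leyes Carreno, Meroni and Seigal~\cite{LMS24} determined how many are needed, for all $p,q\geq 2$. In this paper, we give a simpler proof of their theorem.

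\paragraph{The setup.}
Let $p,q\geq2$. There is an observational context $0$, with $\Lambda^{(0)}=\Lambda$ and $\epsilon^{(0)}=\epsilon$, and a finite set $K$ of further contexts. Each $k\in K$ is a \emph{perfect intervention} at an unknown target $i_k\in[q]$. This means that $\Lambda^{(k)}$ is $\Lambda$ with row $i_k$ replaced by zero, and that $\epsilon^{(k)}$ has independent entries, with $\epsilon^{(k)}_j$ distributed as $\epsilon_j$ for $j\neq i_k$. The data are the distributions of
\[
X^{(k)}=FB^{(k)}\epsilon^{(k)}, \qquad B^{(k)}=(I-\Lambda^{(k)})^{-1}, \qquad k\in K\cup\{0\}.
\]
We write $\ba_j$, $\bb_j$ and $\bb_j^{(k)}$ for the $j$-th columns of $A$, $B$ and $B^{(k)}$, and $b_{i,j}$ for the entries of $B$. Acyclicity gives $b_{j,j}=1$.

If $M$ is the product of an invertible diagonal matrix and a permutation matrix, the substitution
\begin{equation}\label{eq:equiv}
(F,\ \Lambda^{(k)},\ \epsilon^{(k)})\ \longmapsto\ (FM,\ M^{-1}\Lambda^{(k)}M,\ M^{-1}\epsilon^{(k)})
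\end{equation}
rescales and relabels the latent variables without changing the data. It sends $A$ to $AM$. Recovery is always meant up to~\eqref{eq:equiv}.

Let $\kappa_d$ denote the cumulant of order $d$, and count constants as Gaussian. We use the following form of Marcinkiewicz's theorem~\cite{Mar39}, see also~\cite[Section 3.4]{For26}: \emph{a non-Gaussian real random variable $\eta$ with finite moments of all orders has $\kappa_d(\eta)\neq0$ for infinitely many $d$.} We can therefore define the \emph{scale} of such a variable by
\[
s(\eta)=|\kappa_d(\eta)|^{1/d}, \qquad \text{where $d\geq 2q-1$ is least such that $\kappa_d(\eta)\neq0$.}
\]
It is positive, and $s(c\eta)=|c|\,s(\eta)$ for $c\neq0$.

\begin{assumption}\label{ass:main}
~
\begin{enumerate}
\item[(a)] Each $\epsilon_j^{(k)}$ is non-Gaussian, with finite moments of all orders.
\item[(b)] The map $F$ is injective on the span of $\bu+\bv$ and $\bw$, for all $\bu,\bv,\bw$ in the finite set
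\[
C=\big\{\pm s(\epsilon_j)\,\bb_j^{(k)} \;\big|\; j\in[q],\ k\in K\cup\{0\}\big\}\subset\RR^q .
\]
\end{enumerate}
\end{assumption}

The assumption is invariant under~\eqref{eq:equiv}, which sends $C$ to $M^{-1}C$.

\paragraph{Main results.}
We prove \cite[Theorem 1.5]{LMS24} in the following form.

\begin{theorem}\label{thm:main}
Among LCD models with perfect interventions that satisfy Assumption~\ref{ass:main}, the following hold.
\begin{enumerate}
\item[(i)] If every latent node is a target, then the distributions of the $X^{(k)}$ determine $q$, the DAG $\Gcal$, the matrix $F$ and all the matrices $\Lambda^{(k)}$.
\item[(ii)] If some latent node is never a target, then there are two non-isomorphic DAGs on $[q]$ such that every model on either one has the same distributions as a model on the other.
\end{enumerate}
\end{theorem}

Condition (b) is automatic for injective $F$. It holds generically however large $q$ is.

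\begin{proposition}\label{prop:generic}
Fix $p,q\geq2$, a DAG, the targets, and noise distributions satisfying (a). Then (b) holds outside the zero set of a non-zero polynomial in the entries of $F$ and the edge weights. Moreover, for every fixed choice of weights, (b) holds for generic $F$.
\end{proposition}

Thus Theorem~\ref{thm:main} covers the setting of~\cite[Assumption 1.2]{LMS24}, which asks for non-Gaussian noise and generic $F$ and $\Lambda$. Finite moments are implicit there, since the proof uses the full cumulant sequence of each noise variable. That paper also requires a high-order cumulant of each intervened noise to differ from $0$ and $\pm1$. We do not need this hypothesis.

The idea of the proof is as follows. An intervention at $t$ moves the column $\ba_j$ to $\ba_j-b_{t,j}\ba_t$, for $j\neq t$. Cumulants give us these vectors up to sign, without their labels. If the $\ba_j$ were a basis, we would expand each moved vector in that basis and read off $b_{t,j}$. When $q>p$ they are not a basis. However, we only need expansions with two terms, and condition (b) makes these unique.

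\paragraph{Related work.}
For injective $F$, the result is due to Squires, Seigal, Bhate and Uhler~\cite{SSBU23}, who use only covariances. ICA-based approaches to injective mixing include~\cite{JS23} and~\cite[Appendix L]{JBB26}. Dadgostari and Nazemi~\cite{DN26} allow cycles, assuming injective mixing and contexts that are already aligned. The only earlier proof we know for arbitrary $p,q\geq2$ is that of~\cite{LMS24}, which was preceded by the thesis~\cite{Ley24}.

The proof in~\cite{LMS24} obtains each matrix $FB^{(k)}$ up to permutation and scaling from Harshman's uniqueness theorem. It then aligns the contexts. A three-case comparison of columns finds the target, using the extra hypothesis on the noise (Proposition 2.6 there). A rank-one criterion finds the remaining permutation and signs (Proposition 2.9 and Corollary 2.10 there). Each of these three statements has its own genericity argument. The scaling of the target is then removed, and $B$ is computed from the aligned matrices. Here, Proposition~\ref{prop:read} replaces both the alignment and the final computation by one comparison of coefficients.

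Several of our ingredients are known. From~\cite{LMS24} we take the normalization by a non-zero higher cumulant and the observation that moved columns point in new directions. Formula~\eqref{eq:move} below is a case of the Sherman--Morrison identity, and it also underlies the final computation in~\cite{LMS24}. Proposition~\ref{prop:ica} is a version of classical ICA identifiability~\cite{KLR73,EK04}, which we prove by the standard interpolation argument for powers of linear forms. Our proof of (ii) adapts the example in~\cite[Section 1.1]{SSBU23}. The new points are condition (b) and the use of~\eqref{eq:move} on single, unlabelled columns.

\paragraph{Outline.}
Section~\ref{sec:columns} extracts columns from cumulants, reads total effects from them, and proves Proposition~\ref{prop:generic}. Section~\ref{sec:recovery} proves Theorem~\ref{thm:main}. Sections~\ref{sec:algorithm} and~\ref{sec:outlook}, on the resulting algorithm and on further directions, are not needed for the proof.

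\section{Tensor decomposition across contexts}\label{sec:columns}

\subsection{Extracting columns}

We begin with one distribution.

\begin{proposition}\label{prop:ica}
Let $X=A\epsilon$, where the $q\geq2$ columns of $A$ are pairwise linearly independent and the entries of $\epsilon$ are independent and satisfy Assumption~\ref{ass:main}(a). Then the distribution of $X$ determines $q$ and the set $\{\pm s(\epsilon_j)\,\ba_j \mid j\in[q]\}$.
\end{proposition}

\begin{proof}
Let $A'\epsilon'$ be another such representation of the distribution, with $q'$ columns. Cumulant tensors are multilinear and add over independent summands, so
\begin{equation}\label{eq:cumulants}
\sum_{i=1}^{q}\kappa_d(\epsilon_i)\,\ba_i^{\otimes d}=\kappa_d(X)=\sum_{i=1}^{q'}\kappa_d(\epsilon'_i)\,(\ba'_i)^{\otimes d}.
\end{equation}
Fix $j\in[q]$ and let $d\geq q+q'-1$. Among the columns of $A$ and $A'$, at most $d$ are not multiples of $\ba_j$. Choose linear forms $\ell_1,\ldots,\ell_d$, all equal to $1$ at $\ba_j$, so that each of those columns lies in the kernel of at least one form. Apply $\ell_1\otimes\cdots\otimes\ell_d$ to~\eqref{eq:cumulants}. The left side becomes $\kappa_d(\epsilon_j)$.

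If no column of $A'$ were a multiple of $\ba_j$, the right side would become zero for all such $d$, contrary to Marcinkiewicz's theorem. Hence $\ba'_i=c\,\ba_j$ for a unique $i$ and some $c\neq0$, and
\[
\kappa_d(\epsilon_j)=\kappa_d(c\,\epsilon'_i)\qquad\text{for all } d\geq q+q'-1 .
\]
By symmetry, $j\mapsto i$ is a bijection, so $q=q'$. The last display now gives $s(\epsilon_j)=|c|\,s(\epsilon'_i)$, and therefore $s(\epsilon'_i)\,\ba'_i=\pm s(\epsilon_j)\,\ba_j$.
\end{proof}

\subsection{Reading total effects}\label{subsec:read}

Consider a model satisfying Assumption~\ref{ass:main}. Rescale it by~\eqref{eq:equiv} so that $s(\epsilon_j)=1$ for all $j$. Then $C$ consists of the vectors $\pm\bb_j^{(k)}$, including the $\pm\bb_j$.

Fix $k\in K$ and put $t=i_k$. The matrix $I-\Lambda^{(k)}$ is $B^{-1}$ with row $t$ replaced by the unit vector $\be_t^\top$. It therefore sends $\bb_t$ to $\be_t$, and $\bb_j$ to $\be_j+b_{t,j}\be_t$ for $j\neq t$. Multiplying by $B^{(k)}$ gives
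\begin{equation}\label{eq:move}
\bb_t^{(k)}=\bb_t, \qquad \bb_j^{(k)}=\bb_j-b_{t,j}\bb_t \quad (j\neq t).
\end{equation}

Taking $\bu=\bv$ in (b) shows that $F$ sends linearly independent pairs in $C$ to linearly independent pairs. So Proposition~\ref{prop:ica} applies in every context. Only the noise at $t$ has changed, so the distribution of $X^{(k)}$ determines the set
\[
V_k=\big\{\pm s(\epsilon_t^{(k)})\,\ba_t\big\}\ \cup\ \big\{\pm(\ba_j-b_{t,j}\ba_t)\;\big|\; j\neq t\big\}.
\]
Call a vector of $V_k$ \emph{new} if it is not a multiple of any column of $A$. Call a node $r$ \emph{kept} if $V_k$ contains a multiple of $\ba_r$. The following set depends only on $A$ and $V_k$:
\[
T_k=\big\{(r,i,c)\in[q]\times[q]\times\RR \;\big|\; r \text{ is kept and } \ba_i-c\,\ba_r \text{ is a new vector of } V_k\big\}.
\]
It lists the non-zero off-diagonal entries in row $t$ of $B$, with their positions.

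\begin{proposition}\label{prop:read}
Let $J=\{j\neq t\mid b_{t,j}\neq0\}$. Then $T_k=\{(t,j,b_{t,j})\mid j\in J\}$.
\end{proposition}

\begin{proof}
The vectors $\bb_1,\ldots,\bb_q$ form a basis of $\RR^q$. For $j\in J$, the vector $\bb_j-b_{t,j}\bb_t\in C$ is not a multiple of any of them, so its image under $F$ is new. Hence the new vectors are the $\pm(\ba_j-b_{t,j}\ba_t)$ with $j\in J$, and the kept nodes are those outside $J$. In particular, $(t,j,b_{t,j})\in T_k$ for every $j\in J$.

Conversely, let $(r,i,c)\in T_k$. Then $\ba_i-c\,\ba_r=\sigma(\ba_j-b_{t,j}\ba_t)$ for some $j\in J$ and $\sigma=\pm1$. In other words, $F$ sends $(\bb_i-\sigma\bb_j^{(k)})-c\,\bb_r$ to zero. Condition (b), with $\bu=\bb_i$, $\bv=-\sigma\bb_j^{(k)}$ and $\bw=\bb_r$, gives
\[
\bb_i-c\,\bb_r=\sigma(\bb_j-b_{t,j}\bb_t).
\]
Both coefficients on the right are non-zero, so $\{i,r\}=\{j,t\}$. Node $r$ is kept and node $j$ is not, so $r=t$ and $i=j$. Comparing coefficients gives $\sigma=1$ and $c=b_{t,j}$.
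\end{proof}

\subsection{Generic mixing}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Since $B^{(k)}=\sum_{m=0}^{q-1}(\Lambda^{(k)})^m$, the vectors listed in $C$ are polynomial functions of the edge weights. Choose $\bu,\bv,\bw$ from this list, and let $N$ be the $q\times2$ matrix with columns $\bu+\bv$ and $\bw$. Let $\rho\in\{1,2\}$ be the largest rank of $N$ as the weights vary. Because $p\geq2$, the product $FN$ has rank $\rho$ for some $F$ and some weights. So one of its $\rho\times\rho$ minors is a non-zero polynomial. Wherever this minor does not vanish we have $\rank FN=\rank N$, which says that $F$ is injective on the column span of $N$. Take the product of these minors over the finitely many choices of $\bu,\bv,\bw$. The same argument applies with the weights held fixed.
\end{proof}

\section{Recovery via perfect interventions}\label{sec:recovery}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
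(i) Rescale the model as in Section~\ref{subsec:read}. By Proposition~\ref{prop:ica}, context $0$ determines $q$ and the $q$ pairs $\pm\ba_j$. Order the pairs and choose one vector from each. This gives $AM$ for a signed permutation matrix $M$. Applying~\eqref{eq:equiv} with this $M$ preserves the normalization, so we may assume that $A$ is known.

The data now determine every $T_k$. Since every node is a target, Proposition~\ref{prop:read} shows that these sets together list all non-zero off-diagonal entries of $B$. The diagonal entries are $1$. Thus we know $B$, and with it
\[
F=AB^{-1}, \qquad \Lambda=I-B^{-1},
\]
and the support $\Gcal$ of $\Lambda$. If $T_k$ is non-empty, it names the target of context $k$, which gives $\Lambda^{(k)}$. If $T_k$ is empty, then $B^{(k)}=B$ by~\eqref{eq:move}, so $\Lambda^{(k)}=\Lambda$.

(ii) Suppose that $r$ is never a target. Choose $j\neq r$ and let $\Gcal$ have the single edge $j\to r$, with any non-zero weight. No intervention changes $\Lambda$, so $X^{(k)}=FB\epsilon^{(k)}$ for all $k$. The same distributions come from the DAG with no edges, with mixing matrix $FB$ and the same targets and noise. For this second model $C$ is replaced by $B^{-1}C$, so it satisfies Assumption~\ref{ass:main} exactly when the first does. As $F\mapsto FB$ is a bijection, every model on either DAG has such a partner on the other.
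\end{proof}

\begin{remark}
When $T_k$ is empty, the proof does not need the target $t$ of context $k$. It can still be found if the intervention changes some cumulant of the noise, because in this case
\[
\kappa_d(X^{(k)})-\kappa_d(X^{(0)})=\big(\kappa_d(\epsilon_t^{(k)})-\kappa_d(\epsilon_t)\big)\,\ba_t^{\otimes d}.
\]
\end{remark}

Condition (b) involves the noise only through the scales $s(\epsilon_j)$, so it is a condition on $F$ and $\Lambda$ alone once the noise is normalized, as it is in~\cite{LMS24}. Without a normalization, some dependence on the noise is unavoidable.

\begin{example}
Let $p=2$ and $q=3$, with edges $2\to1$ and $3\to1$. For generic $F$ and $\Lambda$, a change of basis in $\RR^2$ and a rescaling of the latent variables give
\[
A=\begin{pmatrix}0&1&1\\1&x&y\end{pmatrix}.
\]
Suppose that, after this rescaling, $\epsilon_2$ and $\epsilon_3$ have the same distribution. The intervention at node $1$ moves the last two columns to $(1,\,x-\lambda_{1,2})^\top$ and $(1,\,y-\lambda_{1,3})^\top$. The other interventions move no column. Keep $A$ fixed and replace the weights $(\lambda_{1,2},\lambda_{1,3})$ by $(x-y+\lambda_{1,3},\ y-x+\lambda_{1,2})$. This swaps the two moved columns and changes none of the distributions. The two models are generically not related by~\eqref{eq:equiv}, since $AM=A$ forces $M=I$.
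\end{example}

\section{Algorithm}\label{sec:algorithm}

Once the cumulants have been decomposed, the proof gives the following procedure.
\begin{enumerate}
\item Form $A$ from context $0$, and initialize $B=I$.
\item For each $k\in K$, find the new vectors of $V_k$ and the kept nodes.
\item For each new $\mathbf{z}\in V_k$, each kept $r$ and each $i\in[q]$, test whether $\ba_i-\mathbf{z}=c\,\ba_r$ for some $c$. If so, set $b_{r,i}=c$.
\item Return $F=AB^{-1}$ and $\Lambda=I-B^{-1}$.
\end{enumerate}
In exact arithmetic, Steps 2 and 3 take $O(pq^3)$ operations per context. For comparison, \cite[Algorithm 1]{LMS24} examines $2^q\,q!$ signed permutations per context.

\begin{example}
Suppose that context $0$ gives $\ba_1=(1,0)$, $\ba_2=(0,1)$ and $\ba_3=(2,5)$, and that
\begin{gather*}
V_1=\pm\{(4,-5),(7,0),(-3,1)\},\qquad V_2=\pm\{(2,3),(0,2),(1,0)\},\\
V_3=\pm\{(0,1),(4,10),(1,0)\}.
\end{gather*}
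In $V_1$ we find $(-3,1)=\ba_2-3\ba_1$ and $(-4,5)=\ba_3-6\ba_1$. In $V_2$ we find $(2,3)=\ba_3-2\ba_2$. No vector of $V_3$ is new. Hence
\[
B=\begin{pmatrix}1&3&6\\0&1&2\\0&0&1\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}0&3&0\\0&0&2\\0&0&0\end{pmatrix},\qquad
F=\begin{pmatrix}1&-3&2\\0&1&3\end{pmatrix},
\]
and the latent DAG is $3\to2\to1$.
\end{example}

\section{Outlook}\label{sec:outlook}

The proof uses no left inverse of $F$. It needs only to lift a few linear relations from $\RR^p$ to $\RR^q$, and two generic observed variables are enough for that.

Section~\ref{sec:columns} also applies to a soft intervention, which alters the weights into $t$ instead of deleting them. In that case $(I-\Lambda^{(k)})\bb_j=\be_j+\beta_j\be_t$ for some numbers $\beta_j$, and $\beta_t=0$ by acyclicity. Formula~\eqref{eq:move} and Proposition~\ref{prop:read} then hold with $\beta_j$ in place of $b_{t,j}$, and they recover $FB^{(k)}$. The $\beta_j$ are no longer entries of $B$. Describing the compatible parameters is a separate question, studied in~\cite[Section 3.3]{LMS24}, which we have not revisited.

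Our tests are exact. With sampled data they would need tolerances, which should depend on how far $F$ is from violating Assumption~\ref{ass:main}(b).

\begin{problem}
Bound the number of samples needed to recover $\Gcal$ in terms of the noise moments, the edge weights, and the singular values of $F$ on the subspaces in Assumption~\ref{ass:main}(b).
\end{problem}

\end{document}
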